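\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Minimax Reinforcement Learning for Infinite Ensembles:\\ A Half-Exponential Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spin samples, neuronal populations, and robot swarms are driven by one broadcast input and measured only in aggregate. We determine how many episodes are needed to learn an $\e$-optimal policy for such a population when its control-affine agents are unknown and each episode returns one noisy cost. The agents may differ from one another arbitrarily. The answer does not involve the size of the population or the dimension of its parameter. It is governed by the smoothness of a single agent. For $C^s$ agents, the minimax number of episodes is $\exp(\widetilde\Theta(\e^{-1/s^2}))$. For $n$-dimensional agents of Gevrey order $\sigma\ge1$, which includes analytic agents, it is at most $\e^{-2}\exp(O((\log\frac1\e)^{1-1/(n+\sigma)}))$, and this is sharp when there are at least $n$ inputs. We also locate the transition between these regimes. It occurs when the bandwidth needed to describe an agent to $j$ digits is a half-exponential function of $j$. Across this threshold, the minimax regret over $K$ episodes jumps from $K^{1/2+o(1)}$ to $K^{1-o(1)}$. All lower bounds remain valid when finitely many moments of the ensemble are observed exactly.
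\end{abstract}

\section{Introduction}

An ensemble system is a population of dynamical systems that have different dynamics but receive the same input. The standard example is a sample of nuclear spins in an inhomogeneous field \citep{LiKhaneja}. The state of an ensemble is a function of the agent label, so the system is infinite-dimensional, and its members usually cannot be followed individually. \citet{ZhangLi} formulated reinforcement learning (RL) for these systems. They proposed to counter the curse of dimensionality by learning on a filtration of truncated moment systems, and they studied its convergence under Lipschitz assumptions.

The basic statistical question in this program is how many experiments are needed to find a good policy. Convergence of truncations does not answer it, and neither does the accuracy of sample moments under a given policy, because the learner must also find out which policies are worth trying. Two things are infinite-dimensional here. One is the set of policies. The other is the unknown environment, which is a probability distribution over nonlinear vector fields. We show that the problem can nevertheless be almost as easy as estimating a single mean, and we identify the smoothness at which this stops being true.

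\paragraph{Our contributions.}
We prove upper and lower bounds on the minimax number of episodes for control-affine ensembles. Only measurability is assumed of the dependence on the agent label.
\begin{itemize}
\item For $C^s$ agents, the logarithm of this number is $\e^{-1/s^2}$ up to one logarithmic factor. In particular, Lipschitz assumptions do not allow efficient learning.
\item The boundary of polynomial learnability lies inside $C^\infty$. It is given by a function $H$ with $H(H(x))=e^x$. On the smoother side, $\e^{-2-o(1)}$ episodes suffice.
\item For analytic and Gevrey agents, we determine the subpolynomial factor up to the constant in its exponent. The lower bound here uses at least $n$ inputs.
\item The upper bounds are attained by a fixed list of experiments that estimates the cost of every policy at once. The lower bounds hold for adaptive learners, even if they see a finite level of the moment filtration without noise.
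\end{itemize}

\paragraph{Related works.}
Moment representations of ensembles are developed by \citet{Narayanan} and \citet{ZhangLi}. Dimension-free rates are known for sample average approximation of ensemble control problems \citep{Melnikov,Aronna}. There, each sample supplies the complete model of an agent, whereas here an episode supplies one number. Reduced representations of parameterized and distributed control systems have been studied through Kolmogorov widths \citep{Lazar,Zuyev}.

Regret bounds for nonlinear control and kernel-based RL, such as those of \citet{Kakade} and \citet{Hu}, use observations of the state. Latent Markov decision processes are a discrete analogue of ensembles, and in general they need a number of episodes exponential in the number of types \citep{Kwon}. Treating our problem as a bandit on a metric space \citep{KSU} gives a bound exponential in $1/\e$. To our knowledge, none of the three parts of Theorem~\ref{thm:main} was known, apart from this elementary upper bound for $s=1$.

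Several tools come from earlier work. Approximating a control by matching its iterated integrals is classical \citep{Fliess,Grune}. We combine this with the anchored decomposition \citep{Kuo}, applied recursively in time. Covering a compact set and expanding a holomorphic map on each piece is the method of \citet{CohenDeVore}. Our exponents come from partitioning agents and policies alternately and expanding only along trajectories. The passage from low rank to learning uses barycentric spanners \citep{Awerbuch} and phased elimination \citep{LSW}. Growth between polynomial and exponential was found for algebras of generic vector fields by \citet{Kirillov}, and this suggested the form of our analytic rate. Half-exponential functions go back to \citet{Kneser} and also occur in circuit complexity and distributed computing \citep{Miltersen,Balliu}.

\section{Policy Learning for Ensembles from Aggregated Costs}

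This section defines the learning problem and states the results.

\subsection{Ensembles, regularity, and the learning protocol}

Fix integers $n,r\ge1$ and a constant $B\ge7$. We write $|\cdot|$ for the maximum norm and put $X=[-3,3]^n$. A \emph{policy} is a measurable function $u:[0,1]\to[-1,1]^r$. The set $\U$ of policies carries the $L^1$ metric, and we set $u_0\equiv1$. An \emph{agent} is a pair $\theta=(x_0,F)$ with data $F=(f_0,\dots,f_r,\ell,h)$. Its trajectory in $\R^n$ and its cost are
\begin{equation}\label{eq:agent}
\dot x=\sum_{i=0}^ru_i(t)f_i(x),\quad x(0)=x_0,\qquad
J_\theta(u)=\int_0^1\ell(x(t))\,dt+h(x(1)).
\end{equation}
An \emph{ensemble} is a family of agents $\theta(\beta)$ indexed by an arbitrary probability space $(\Omega,\mu)$. Its cost is
\[
J(u)=\int_\Omega J_{\theta(\beta)}(u)\,d\mu(\beta),
\]
where the integrand is assumed to be measurable. All agents satisfy Assumption S, and either all satisfy R1 or all satisfy R2.

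\paragraph{Assumption S.} (Bounded trajectories) Under every policy, the trajectory stays in $X$.

\paragraph{Assumption R1.} (The class $\mathcal C^s$, for an integer $s\ge1$) Each scalar component of $F$ lies in $C^s(\R^n)$, and its derivatives of orders $0,\dots,s$ are bounded by $B$.

\medskip
To grade infinitely smooth functions, we call $\Lambda:[1,\infty)\to[1,\infty)$ a \emph{gauge} if it is nondecreasing, $\Lambda(j)\ge j$, and $\lambda=\log\Lambda$ satisfies $\lambda(2j)/\lambda(j)\to1$. It follows that
\begin{equation}\label{eq:slow}
\lambda(j)=j^{o(1)},\qquad \lambda(aj)\sim\lambda(j)\quad\text{for each }a>0.
\end{equation}

\paragraph{Assumption R2.} (The class $\mathcal C_\Lambda$, for a gauge $\Lambda$) On $X$ we have $F=\sum_{j\ge1}F_j$, where each $F_j$ is entire, is real on $\R^n$, and satisfies
\[
\sup_X|\partial^\alpha F_j|\le Be^{-j}(B\Lambda(j))^{\alpha_1+\dots+\alpha_n}\quad\text{for all }\alpha\in\mathbb N^n.
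\]

Thus $\Lambda(j)$ is the bandwidth needed to describe an agent to accuracy $e^{-j}$. Up to the choice of $B$, the gauge $\Lambda(j)=j$ describes functions analytic near $X$, and $\Lambda(j)=j^\sigma$ describes the Gevrey class of order $\sigma>1$. This is seen from Chebyshev and Fourier expansions. All trigonometric polynomials below have period $1$. By Bernstein's inequality,
\begin{equation}\label{eq:trig}
\begin{gathered}
\text{a real trigonometric polynomial of degree at most $\Lambda(j)$ in each variable}\\
\text{and of supremum at most $e^{-j}$ is an allowed component in $\mathcal C_\Lambda$.}
\end{gathered}
\end{equation}
Other horizons, input bounds, and state cubes reduce to ours by rescaling.

The learner knows the class but not the ensemble. In episode $i$ it chooses a policy $u^i$, possibly at random and depending on the past, and observes $J(u^i)+\xi_i$. The $\xi_i$ are independent standard normal variables. Let $K^*(\e)$ be the least number of episodes after which some learner outputs $\hat u$ with
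\[
\mathbb P\big(J(\hat u)\le\inf J+\e\big)\ge2/3
\]
for every ensemble in the class. Let $\Reg(K)$ be the minimax value of $\mathbb E\sum_{i\le K}(J(u^i)-\inf J)$. Constants $c,C>0$ depend only on $n,r,B$ and on $s$ or $\Lambda$, and may change from line to line.

\subsection{Minimax complexity of ensemble reinforcement learning}

\begin{theorem}[Minimax number of episodes]\label{thm:main}
Let $k=\log(1/\e)$. The following hold as $\e\to0$.
\begin{enumerate}
\item[(a)] For the class $\mathcal C^s$,
\[
\exp\big(c\,\e^{-1/s^2}\big)\le K^*(\e)\le\exp\big(C\e^{-1/s^2}\log(1/\e)\big).
\]
\item[(b)] For the class $\mathcal C_\Lambda$, put $\Gamma(k)=\Lambda(\log\Lambda(k))$. Then
\begin{align*}
\limsup_{k\to\infty}\frac{\log\Gamma(k)}{\log k}<1&\quad\Longrightarrow\quad K^*(\e)=\e^{-2-o(1)},\\
\liminf_{k\to\infty}\frac{\log\Gamma(k)}{\log k}>1&\quad\Longrightarrow\quad \e^pK^*(\e)\to\infty\ \text{ for every }p.
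\end{align*}
\item[(c)] For $\Lambda(j)=j^\sigma$ with $\sigma\ge1$, put $\omega=1-1/(n+\sigma)$. Then $K^*(\e)\le\e^{-2}\exp(Ck^\omega)$. If $r\ge n$, then also $K^*(\e)\ge\e^{-2}\exp(ck^\omega)$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\begin{remark}[The half-exponential threshold]\label{rem:half}
Appendix~\ref{app:half} gives a gauge $H$ with $H\circ H=\exp$. For $\Lambda(j)=\max\{j,H(j)^a\}$, the ratio in (b) tends to $a$. Learning is therefore polynomial for every $a<1$ and superpolynomial for every $a>1$.

The gauge appears twice in $\Gamma$ for the following reason. A cost of height $e^{-k}$ can resolve displacements of size $1/\Lambda(k)$. A vector field of that size can change sign $\Lambda(\log\Lambda(k))$ times, and a good policy may have to match these signs. Finite smoothness corresponds formally to $\Lambda(j)=e^{j/s}$, for which $\Gamma(k)=\e^{-1/s^2}$.
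\end{remark}

\begin{corollary}[Minimax regret]\label{cor:regret}
In case (a), $\Reg(K)=K/(\log K)^{s^2+o(1)}$. In the two cases of (b), $\Reg(K)=K^{1/2+o(1)}$ and $\Reg(K)=K^{1-o(1)}$, respectively. In case (c), $\Reg(K)\le\sqrt K\exp(C(\log K)^\omega)$, and $\Reg(K)\ge\sqrt K\exp(c(\log K)^\omega)$ if $r\ge n$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

\section{Learning Ensemble Costs via Interpolation of Policies}\label{sec:upper}

The idea behind all upper bounds is to express the cost of any policy as a linear combination of the costs of a few test policies. If the coefficients are the same for all agents, the formula survives averaging over any population.

\subsection{Universal designs}

An \emph{$(M,A,\eta)$-design} for $\mathcal V\subseteq\U$ consists of at most $M$ policies $w_i$ and real coefficients $c_i(u)$ such that
\begin{equation}\label{eq:design}
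\sum_i|c_i(u)|\le A,\qquad\Big|J_\theta(u)-\sum_ic_i(u)J_\theta(w_i)\Big|\le\eta
\end{equation}
for all $u\in\mathcal V$ and all agents $\theta$ in the class.

\begin{algorithm}[h]
\caption{Policy learning from a universal design}\label{alg}
\begin{algorithmic}[1]
\Require An $(M,A,\e/8)$-design for $\mathcal V$ and a failure probability $\delta$
\State Apply each $w_i$ for $\lceil32A^2\e^{-2}\log(2M/\delta)\rceil$ episodes, and let $Y_i$ be the mean observation
\State Set $\widehat J(u)=\sum_ic_i(u)Y_i$ for $u\in\mathcal V$
\State \Return $\hat u\in\mathcal V$ with $\widehat J(\hat u)\le\inf_{\mathcal V}\widehat J+\e/4$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
For every ensemble, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $\sup_{\mathcal V}|\widehat J-J|\le3\e/8$ and $J(\hat u)\le\inf_{\mathcal V}J+\e$.
\end{lemma}
\begin{proof}
Integration over $\Omega$ gives \eqref{eq:design} with $J$ in place of $J_\theta$. By the Gaussian tail bound, with probability at least $1-\delta$ we have $|Y_i-J(w_i)|\le\e/(4A)$ for all $i$. Both claims follow.
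\end{proof}

Since the estimate is uniform, a known control penalty may be added to the cost without further experiments. In particular, the upper bound in Theorem~\ref{thm:main}(c) covers the finite-horizon linear and Bloch examples of \citet{ZhangLi} with bounded inputs. Up to constants, the lemma holds for any sub-Gaussian noise. For instance, each episode may reveal only the cost of one anonymous agent drawn from $\mu$.

\subsection{A multiscale design for finitely smooth agents}

We work here under Assumption R1. A \emph{piece} of length $\tau$ is a measurable function $v:[0,\tau]\to[-1,1]^r$. The next lemma shows that almost all pieces of a policy can be replaced by entries of a small dictionary.

\begin{lemma}\label{lem:round}
For $0<\tau\le1/2$ there is a rounding map $v\mapsto\tilde v$ on pieces of length $\tau$ that takes at most $\tau^{-C}$ values and has the following properties for every agent.
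\begin{enumerate}
\item[(i)] Rounding one piece of a policy changes $J_\theta$ by at most $C\tau^{s+1}$.
\item[(ii)] Mark $m\ge1$ nonoverlapping pieces of length $\tau$ in a policy $u$. For $S\subseteq\{1,\dots,m\}$, let $u^S$ be obtained by rounding the marked pieces outside $S$. There are numbers $b_S$, independent of $\theta$, with $\sum|b_S|\le Cm^s$ and
\[
\Big|J_\theta(u)-\sum_{|S|\le s}b_SJ_\theta(u^S)\Big|\le Cm^s\tau^{s^2+s}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Append the running cost as an extra state, and add to $h$ a fixed smooth, compactly supported function of that state that is the identity on $[-B,B]$. We may thus assume that $\ell=0$, with data bounded in $C^s(\R^{n+1})$.

Let $\varphi_v$ be the flow map of a piece $v$, and put $T_vg=g\circ\varphi_v$. The cost of a concatenation $v_1\cdots v_p$ is $(T_{v_1}\cdots T_{v_p}h)(x_0)$. For every piece of length $t\le1$, the variational equations give
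\begin{equation}\label{eq:flow}
\|\varphi_v-\mathrm{id}\|_{C^s}\le Ct.
\end{equation}
For a piece of length $\tau$, iterating the integral equation gives the Chen--Fliess expansion
\[
\varphi_v(x)=x+\sum_{p=1}^s\sum_{i_1,\dots,i_p}(f_{i_1}\cdots f_{i_p}\mathrm{id})(x)
\int_{0<t_1<\dots<t_p<\tau}v_{i_1}(t_1)\cdots v_{i_p}(t_p)\,dt+O(\tau^{s+1}).
\]
Here the $f_i$ act as derivations and $v_0\equiv1$. The remainder involves at most $s$ derivatives of the $f_i$, so it is uniform in $x$ and $\theta$. The vector of iterated integrals lies in a fixed cube. Divide this cube into cells of side $\tau^{s+1}$, choose one piece from each cell that is attained, and round to it. Then $\Delta=\varphi_v-\varphi_{\tilde v}$ satisfies $\|\Delta\|_\infty\le C\tau^{s+1}$, which proves (i).

For (ii), we use the Landau--Kolmogorov inequality $\|D^pg\|_\infty\le C\|g\|_\infty^{1-p/s}\|D^sg\|_\infty^{p/s}$ and the norms
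\[
\|g\|_{(q)}=\max_{0\le p\le q}\tau^p\|D^pg\|_\infty,\qquad0\le q\le s.
\]
These norms are submultiplicative up to a constant. Composition with a map whose derivatives of orders $1,\dots,s$ are bounded acts boundedly on each of them. In particular, so does $T_v$ for a piece of any length at most $1$.

By \eqref{eq:flow}, $\|D^s\Delta\|_\infty\le C\tau$, and hence $\|\Delta\|_{(s)}\le C\tau^{s+1}$. The operator $E=T_v-T_{\tilde v}$ satisfies
$Eg=\int_0^1(Dg)\circ(\varphi_{\tilde v}+t\Delta)\,dt\cdot\Delta$. Therefore
\begin{equation}\label{eq:gain}
\|Eg\|_{(q)}\le C\tau^s\|g\|_{(q+1)},\qquad0\le q<s.
\end{equation}

Number the marked pieces in time order. Write $T_{v_i}=T_{\tilde v_i}+E_i$ at each of them and expand the product. This gives
\[
J_\theta(u)=\sum_SI_S,\qquad I_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}J_\theta(u^{S'}),
\]
where $I_S$ is the term with $E_i$ exactly at the positions $i\in S$. The sum over $|S|\le s$ defines the $b_S$, and $\sum|b_S|\le Cm^s$.

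Group the remaining sets by their $s$ smallest elements $i_1<\dots<i_s$. There are at most $m^s$ groups. The sum over one group equals
\[
(T^{(1)}E_{i_1}T^{(2)}E_{i_2}\cdots T^{(s)}E_{i_s}g)(x_0),\qquad g=T'h-T''h.
\]
Each $T^{(j)}$ belongs to a single stretch of $u^\emptyset$. The operators $T'$ and $T''$ belong to the parts of $u$ and $u^\emptyset$ after piece $i_s$. By \eqref{eq:flow}, $\|g\|_{C^s}\le C$. Rounding one piece at a time gives $\|g\|_\infty\le Cm\tau^{s+1}\le C\tau^s$, since $m\tau\le1$. Hence $\|g\|_{(s)}\le C\tau^s$. Applying \eqref{eq:gain} $s$ times bounds the sum over the group by $C\tau^{s^2+s}$.
\end{proof}

\begin{theorem}[Multiscale design]\label{thm:multi}
For every integer $L\ge2$, the class $\mathcal C^s$ has an $(e^{CL\log L},CL^{s^3},CL^{-s^2})$-design for $\U$.
\end{theorem}
\begin{proof}
Given $u$, we proceed in stages $j=1,\dots,s^2$. At stage $1$, cut $u$ into $L$ equal marked pieces and apply Lemma~\ref{lem:round}(ii). Each resulting policy has at most $s$ unrounded pieces. At each later stage, cut every unrounded piece of every current policy into $L$ equal marked pieces and apply the lemma again. Policies without unrounded pieces are left as they are.

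Stage $j$ uses $\tau=L^{-j}$ and $m\le sL$. After it, the coefficients have total absolute value at most $CL^{sj}$. The error introduced at this stage is at most
\[
CL^{s(j-1)}\cdot L^s\cdot L^{-j(s^2+s)}=CL^{-js^2}.
\]
After the last stage, round all remaining pieces. By Lemma~\ref{lem:round}(i), this adds an error of at most $CL^{s^3}L^{-s^2(s+1)}=CL^{-s^2}$.

Every final policy is a concatenation of at most $s^3L$ pieces from a fixed dictionary of size $L^C$. There are at most $e^{CL\log L}$ such concatenations, and this list does not depend on $u$.
\end{proof}

Taking $L=\lceil C\e^{-1/s^2}\rceil$ and applying Lemma~\ref{lem:alg} proves the upper bound in Theorem~\ref{thm:main}(a).

\subsection{Low-rank representations for infinitely smooth agents}

We now work under Assumption R2. Let $\rk(\eta)$ be the least $N$ for which there are maps $a$ and $\psi$ into $\R^N$ with
\[
|J_\theta(u)-\langle a(\theta),\psi(u)\rangle|\le\eta\quad\text{for all }\theta\text{ and }u.
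\]
The population averages of the coordinates of $a$ play the role of moments. They are moments of the agents' data, and the label $\beta$ does not enter.

\begin{lemma}\label{lem:spanner}
Let $N=\rk(\eta)\ge1$. Every nonempty $\mathcal V\subseteq\U$ has an $(N,2N,(2N+1)\eta)$-design whose policies lie in $\mathcal V$.
\end{lemma}
\begin{proof}
By minimality of $N$, the vectors $a(\theta)$ span $\R^N$. Since the costs are bounded, so is $\psi$. Choose $w_i\in\mathcal V$ such that the $\psi(w_i)$ form a basis of the span of $\psi(\mathcal V)$ whose absolute determinant is at least half the supremum. By Cramer's rule, $\psi(u)=\sum_ic_i(u)\psi(w_i)$ with $|c_i(u)|\le2$ for $u\in\mathcal V$. Pairing this identity with $a(\theta)$ gives \eqref{eq:design}.
\end{proof}

\begin{theorem}[Rank of the cost]\label{thm:rank}
Let $k$ be a sufficiently large power of $2$, and let $\kappa$ be the least power of $2$ with $\kappa\ge8\lambda(k)$. For all $R\ge1$ and $0<\tau\le1$,
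\begin{equation}\label{eq:rank}
\log\rk(Ce^{-k})\le C\Big[\Lambda(2+\log R)^{n+1}+R+\kappa d_\kappa+\tau k+\sum_{j=1,2,4,\dots}d_j\log\frac1{1-e^{-\tau j}}\Big],
\end{equation}
where $d_j=\frac{\Lambda(j)}j\big(j+\frac{\Lambda(j)}R\big)^n$.
\end{theorem}
\begin{proof}
Fix a decomposition as in R2 for each agent, and put $F^{[j]}=\sum_{i\le j}F_i$. Let $X_j$ be the convex set $\{x+z:x\in X,\ z\in\mathbb C^n,\ |z|\le1/\Lambda(j)\}$. Taylor's formula and $\sum_j\Lambda(j)e^{-j}<\infty$ give the following facts.
\begin{enumerate}
\item[(F1)] On $X$, we have $|F-F^{[j]}|\le Ce^{-j}$, and $F$ is bounded and Lipschitz with constant $C$.
\item[(F2)] On $X_j$, the map $F^{[j]}$ is bounded and Lipschitz with constant $C$, and $|F^{[j]}-F^{[i]}|\le Ce^{-i}$ for $i\le j$.
\item[(F3)] The Taylor polynomial of $F^{[j]}$ of degree $p$ at $x\in X$ has error at $x+z$ at most
\[
B\sum_{q>p}\frac{(nB\Lambda(j)|z|)^q}{q!}\le B\exp\big(-p+enB\Lambda(j)|z|\big).
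\]
\end{enumerate}
A \emph{block} is the product of a set of agents and a set of policies. We partition all pairs $(\theta,u)$ into blocks and approximate the cost on each block separately. After extending the approximations by zero, their ranks add.

\emph{Step 1: Locating the trajectory.}
Apply (F1) and (F3) with $j=\lceil1+\log R\rceil$. On $X$, each $F$ is within $C/R$ of a bounded polynomial of degree at most $C\Lambda(j)$. By the volume bound for covering numbers, the agents split into at most $(CR)^{C\Lambda(j)^n}$ cells, in each of which $x_0$ and $F|_X$ vary by at most $C/R$. By Gr\"onwall's inequality, agents in one cell stay within $C/R$ of each other under every policy.

Choose a representative in each cell. Its trajectories are $C$-Lipschitz paths in $X$. Such paths split into $e^{CR}$ sets of uniform diameter at most $1/R$ \citep{KT}. Partition the policies accordingly. The logarithm of the number of blocks is bounded by the first two terms of \eqref{eq:rank}. In each block, all trajectories are within $C_1/R$ of one of them, which we call $\gamma$.

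\emph{Step 2: Describing agents along the trajectory.}
Fix a block. Put $\rho=1/\Lambda(k)$ and
\[
\mathcal T=\{(t,x+z):t\in[0,1],\ x\in X,\ |x-\gamma(t)|\le C_1/R,\ z\in\mathbb C^n,\ |z|\le\rho\}.
\]
By \eqref{eq:slow}, $\kappa<k$ for large $k$. For each $j=\kappa,2\kappa,4\kappa,\dots,k$, cut $[0,1]$ into $\lceil\Lambda(j)/j\rceil$ equal intervals. On an interval with left endpoint $t'$, replace $F^{[j]}$ by its Taylor polynomial at $\gamma(t')$ of degree $\lceil C(j+\Lambda(j)/R)\rceil$. Call the resulting function $P_j(t,x)$.

The points of $\mathcal T$ over this interval are within a constant multiple of $j/\Lambda(j)+1/R$ of $\gamma(t')$. If the constant in the degree is large enough, (F3) gives
\begin{equation}\label{eq:tube}
|P_j-F^{[j]}|\le Ce^{-j}\quad\text{on }\mathcal T.
\end{equation}
For all agents in the block, $P_j$ lies in one real vector space $W_j$ of dimension at most $Cd_j$.

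Subdivide the agents of the block so that $x_0$ and $P_\kappa|_{\mathcal T}$ vary by at most $e^{-\kappa}$ in each part. This takes at most $e^{C\kappa d_\kappa}$ parts. Fix one of the resulting blocks and an agent $\bar\theta$ in it. Bars denote quantities belonging to $\bar\theta$.

\emph{Step 3: Holomorphic dependence on the agent.}
Let $u$ be a policy of the block. Consider $w=(y,Q_\kappa,Q_{2\kappa},\dots,Q_k)$, with $y\in\mathbb C^n$ and $Q_j$ in the complexification of $W_j$. Put $\|w\|=|y|+\sum_j\sup_{\mathcal T}|Q_j|$. Let $\Psi_u(w)$ be the cost in \eqref{eq:agent} for the initial state $\bar x_0+y$ and the time-dependent data $\bar P_\kappa+\sum_jQ_j$. The terminal cost is evaluated at $t=1$.

We claim that $\Psi_u$ is defined, holomorphic, and bounded by $C$ on $\{\|w\|<\rho^{3/2}\}$. The $\rho$-neighborhood of the trajectory $\bar x$ lies in $\mathcal T$. There, by \eqref{eq:tube} and (F2), the data differ from $\bar F^{[k]}$ by at most $\rho^{3/2}+Ce^{-\kappa}\le C\rho^{3/2}$. By (F1), $\bar x$ solves the equation with data $\bar F^{[k]}$ up to an error $Ce^{-k}\le C\rho^{3/2}$. Since $\bar F^{[k]}$ is $C$-Lipschitz on $X_k$, Gr\"onwall's inequality keeps the solution within $C\rho^{3/2}<\rho$ of $\bar x$. It therefore exists on $[0,1]$ and stays in $\mathcal T$. The equation is polynomial in the state and in $w$, with bounded measurable coefficients, so the solution depends holomorphically on $w$. This proves the claim.

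For an agent $\theta$ of the block and $\zeta\in\mathbb C$, define
\[
w_\theta(\zeta)=\big(\zeta^\kappa(x_0-\bar x_0),\ \zeta^\kappa(P_\kappa-\bar P_\kappa),\ \zeta^{2\kappa}(P_{2\kappa}-P_\kappa),\ \dots,\ \zeta^k(P_k-P_{k/2})\big).
\]
For $|\zeta|\le e^{1/4}$, \eqref{eq:tube} and (F2) give
\[
\|w_\theta(\zeta)\|\le C\sum_{j\ge\kappa}e^{j/4}e^{-j/2}\le C\rho^2<\rho^{3/2}.
\]
At $\zeta=1$, the initial state is $x_0$ and the data are $P_k$. This solution and the true trajectory of $\theta$ both lie in $X_k$. Along each of them, the data are within $Ce^{-k}$ of $F^{[k]}$. Hence $|\Psi_u(w_\theta(1))-J_\theta(u)|\le Ce^{-k}$.

\emph{Step 4: Counting monomials.}
By Cauchy's estimate, replacing $\zeta\mapsto\Psi_u(w_\theta(\zeta))$ by its Taylor polynomial of degree $4k$ changes its value at $\zeta=1$ by at most $Ce^{-k}$. Choose real bases of the $W_j$. Give the coordinates of $Q_j$ weight $j$, and those of $y$ weight $\kappa$. The truncated value is the sum of the terms of weight at most $4k$ in the Taylor series of $\Psi_u$ at $0$, evaluated at $w_\theta(1)$.

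Each such term is a real coefficient depending only on $u$, multiplied by a monomial depending only on $\theta$. The number of terms is at most
\[
\sum_{\text{monomials}}e^{\tau(4k-\text{weight})}\le e^{4\tau k}\prod_{j=\kappa,2\kappa,\dots,k}(1-e^{-\tau j})^{-Cd_j}.
\]
Multiplying by the number of blocks proves \eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(b) and (c)]
Let $k$ first be a large power of $2$. Note that $d_j\le(2\Lambda(j))^{n+1}$ for every $R\ge1$.

Under the first hypothesis of (b), take $R=\Lambda(\kappa)$ and keep $\tau$ fixed. By \eqref{eq:slow}, $\log R\sim\lambda(\lambda(k))=\log\Gamma(k)$, so $R\le k^{1-c}$. Also $\kappa=k^{o(1)}$. Hence $\kappa d_\kappa=R(\kappa+1)^n=o(k)$ and $\Lambda(2+\log R)^{n+1}=R^{o(1)}$. The series in \eqref{eq:rank} is bounded independently of $k$. Since $\tau$ is arbitrary, $\log\rk(Ce^{-k})=o(k)$.

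In case (c), take $\tau=k^{-1/(n+\sigma)}$ and $R=\tau^{1-\sigma}$. Then $R\le\tau k=\tau^{1-n-\sigma}=k^\omega$. The first and third terms of \eqref{eq:rank} are bounded by a power of $\log k$. The series equals
\[
\tau^{1-n-\sigma}\sum_{j=1,2,4,\dots}(\tau j)^{n+\sigma-1}\big(1+(\tau j)^{\sigma-1}\big)^n\log\frac1{1-e^{-\tau j}},
\]
and the sum is bounded uniformly in $\tau$. Thus $\log\rk(Ce^{-k})\le Ck^\omega$.

By monotonicity, $N=\rk(\e^2)$ is $\e^{-o(1)}$ in the first case and at most $\exp(C(\log\frac1\e)^\omega)$ in the second. In both cases $(2N+1)\e^2\le\e/8$ for small $\e$. Lemmas~\ref{lem:spanner} and~\ref{lem:alg} give $K^*(\e)\le CN^3\e^{-2}\log(6N)$.
\end{proof}

\section{Fundamental Limits of Policy Learning for Ensembles}\label{sec:lower}

Our lower bounds compare a hard ensemble with one whose cost is zero. We use a standard change of measure \citep[Chapter 15]{LS} in the following form.

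\begin{lemma}\label{lem:test}
Let $N\ge27$. Suppose that for every probability measure $\pi$ on $\U$, some ensemble in the class has $\inf J=-3\e$ and $\int J^2d\pi\le9\e^2/N$. Then $K^*(\e)\ge N/(18\e^2)$.
\end{lemma}
\begin{proof}
Take a successful learner with $K$ episodes and run it on an ensemble with zero cost. Let $\pi$ be the equal mixture of the law of $\hat u$ and the average law of $u^1,\dots,u^K$. Choose $J$ for this $\pi$.

The event $\{J(\hat u)\le-2\e\}$ has probability at least $2/3$ under $J$. Under the zero cost, Markov's inequality bounds its probability by $9/(2N)\le1/6$. By Pinsker's inequality, the relative entropy of the zero-cost experiment with respect to the other is at least $1/2$. By the chain rule, it equals $\frac12\sum_i\mathbb E_0J(u^i)^2\le9K\e^2/N$.
\end{proof}

Both constructions use the normalized Fej\'er kernel
\[
\chi_D(x)=\Big(\frac{\sin\pi Dx}{D\sin\pi x}\Big)^2.
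\]
It has degree $D-1$ and mean $1/D$. It equals $1$ at $0$ and vanishes at the other multiples of $1/D$ in a period. Its $D$ translates by these multiples sum to $1$.

\subsection{Hiding a sign pattern in a scalar agent}

\begin{lemma}\label{lem:needle}
Let $D$ be a sufficiently large integer and $0<\eta\le1/(200D)$. Let $\phi:\R\to[0,1]$ be continuous and $1$-periodic, with $\phi(0)=1$ and $\phi(y)\le e^{-D}$ for $\eta/35\le|y|\le1/2$. For $a\in\{-1,1\}^D$, put $G_a(x)=\sum_ja_j\chi_D(x-j/D)$. Consider the agent with $x_0=0$ and
\[
f_0=e_1,\qquad f_1=\eta G_a(x_1)e_1,\qquad h=-3\e\,\phi(x_1-\eta/10),
\]
all other data being zero. If these agents belong to the class, then $K^*(\e)\ge c\,\e^{-2}e^{cD}$.
\end{lemma}
\begin{proof}
We have $|G_a|\le1$ and $G_a(j/D)=a_j$. Bernstein's inequality gives $|G_a'|\le2\pi D$. Hence $\int_0^1|G_a|\ge1/(2\pi)>1/7$. Write $x_1(t)=t+y(t)$. Then $|y|\le\eta$, so Assumption S holds, and
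\[
\Big|y(1)-\eta\int_0^1u_1(t)G_a(t)\,dt\Big|\le2\pi D\eta^2\le\eta/28.
\]
The input $u_1=\operatorname{sign}G_a$ gives $y(1)\ge3\eta/28>\eta/10$. By continuity, some multiple of it gives $y(1)=\eta/10$. Thus the cost $J_a$ of this agent has infimum $-3\e$.

Now fix $u$ and choose $a$ uniformly at random. The integral $\int u_1G_a$ is a sum of $D$ independent signs with coefficients of size at most $1/D$. By Hoeffding's inequality, it exceeds $1/28$ with probability at most $e^{-D/1568}$. Otherwise $-\eta\le y(1)\le\eta/14$, and so $|J_a(u)|\le3\e e^{-D}$. Therefore
\[
\mathbb E_aJ_a(u)^2\le18\e^2e^{-D/1568}\quad\text{for every }u.
\]
Integrating against $\pi$ shows that some $a$ satisfies the hypothesis of Lemma~\ref{lem:test} with $N=e^{D/1568}/2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(a) and (b)]
For (a), take $\eta=C_2\e^{1/s}$ and $D=\lfloor\eta^{-1/s}/200\rfloor$. The derivatives of $\eta G_a$ of order at most $s$ are bounded by $\eta(2\pi D)^s\le1$. Let $\phi$ be a smooth bump supported in $(-\eta/35,\eta/35)$, extended periodically. The derivatives of $h$ of order at most $s$ are bounded by $C\e\eta^{-s}$, which is at most $B$ if $C_2$ is large. Lemma~\ref{lem:needle} applies with $D\ge c\e^{-1/s^2}$.

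For (b), put
\[
k'=\Big\lfloor\log\frac1{3\e}\Big\rfloor,\qquad j=\lfloor\lambda(k')/2\rfloor,\qquad\eta=e^{-j},\qquad D=\lfloor\Lambda(j)\rfloor.
\]
By \eqref{eq:slow}, $D\eta\to0$ and $\log D\sim\log\Gamma(k)$. Take $\phi=(\chi_Q)^D$ with $Q=\lceil35/\eta\rceil$. For $\eta/35\le|y|\le1/2$ we have $\chi_Q(y)\le(2Qy)^{-2}\le1/4$, so $\phi(y)\le e^{-D}$. The degree of $\phi$ is at most $QD\le\eta^{-2}\le\Lambda(k')$. By \eqref{eq:trig}, both $\eta G_a$ and $h$ are allowed.

Lemma~\ref{lem:needle} gives $K^*(\e)\ge c\e^{-2}e^{cD}$. This is at least $c\e^{-2}$ for every gauge. Under the second hypothesis of (b), $D\ge k^{1+c}$, so the bound exceeds every power of $1/\e=e^k$.
\end{proof}

\subsection{The sharp price of heterogeneity for Gevrey agents}

For Gevrey classes, the preceding construction hides only a power of $\log k$ bits. To hide $k^\omega$ bits, we use cancellation between agents. Negating $\ell$ and $h$ negates the cost of an agent, and the zero cost is allowed. Hence
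\begin{equation}\label{eq:mix}
\text{every finite sum }\sum b_iJ_{\theta_i}\text{ with }\sum|b_i|\le1\text{ is the cost of an ensemble.}
\end{equation}
We first need many interpolation points that can all be visited in bounded time. A Cantor set provides them.

\begin{lemma}\label{lem:cantor}
Let $Q=2^L$, where $L\ge1$ and $R\ge1$ are integers. There is a set $\mathcal P\subset\R^n$ of $RQ^n$ points on a closed polygonal path through $0$ of length at most $1/3$. There are also real trigonometric polynomials $g_p$, $p\in\mathcal P$, of degree at most $8RQ$ in each variable, with $g_p(p')=\delta_{pp'}$ on $\mathcal P$ and $\|g_p\|_\infty\le e^{CQ}$.
\end{lemma}
\begin{proof}
Put $q=2^{-n-2}$ and
\[
\mathcal E=\Big\{\sum_{l=1}^Lb_lq^l:b_l\in\{0,1\}\Big\}\subset[0,1/7],\qquad
\mathcal P=\Big\{\frac{ie_1+z}{8R}:i=0,\dots,R-1,\ z\in\mathcal E^n\Big\}.
\]
Adding one digit at a time joins the points of $\mathcal E^n$ to $0$ by a tree of length at most $\sum_l2^{nl}q^l\le1/3$. Thus $\mathcal P$ lies on a tree of length at most $1/8+1/24$. Traversing each edge twice gives the path.

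For $z\in\mathcal E$, let
\[
\mathcal L_z(y)=\prod_{z'\in\mathcal E\setminus\{z\}}\frac{\sin2\pi(y-z')}{\sin2\pi(z-z')}.
\]
Exactly $2^{L-l}$ points $z'$ first differ from $z$ at digit $l$. For these, $|\sin2\pi(z-z')|\ge4|z-z'|\ge q^l$. Since $\sum_ll2^{L-l}\le2Q$, we get $\|\mathcal L_z\|_\infty\le q^{-2Q}$. For $p=(ie_1+z)/(8R)$, define
\[
g_p(x)=\chi_{8R}(x_1-p_1)\prod_{\nu=1}^n\mathcal L_{z_\nu}(8Rx_\nu).
\]
The product vanishes at points with a different $z$. The Fej\'er factor vanishes at points with the same $z$ and a different $i$. The remaining properties are immediate.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(c)]
Apply Lemma~\ref{lem:cantor} with $R=\lfloor Q^{\sigma-1}\rfloor$, where $Q$ is chosen at the end. Put $D=RQ^n$ and $m=D/2$. The letters $S,S'$ range over the $N=\binom{2m}m$ subsets of $\mathcal P$ of size $m$. Note that $2^m\le N\le4^m$.

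\emph{Step 1: Policies and agents.}
Traverse the path from $0$ at unit speed and then wait at $0$ until time $1/2$. Let $z_p$ be the time integral of $g_p$ along this motion. Insert a pause of length $1/D$ at each point of $S$. This gives a path $\gamma_S$ on $[0,1]$ with $\gamma_S(0)=\gamma_S(1)=0$ and
\begin{equation}\label{eq:occupation}
\int_0^1g_p(\gamma_S(t))\,dt=z_p+\mathbf1_S(p)/D.
\end{equation}
Let $u_S$ be $\dot\gamma_S$, padded with zeros. This is where $r\ge n$ is used.

Let $t_0=e^{-C_3Q}$ with $C_3$ large. For $a\in\R^{\mathcal P}$ with $|a|\le t_0$, consider the agent with $x_0=0$ and
\[
f_0=\Big(\sum_pa_pg_p\Big)e_1,\qquad f_i=e_i\quad(1\le i\le n),\qquad
h=e^{-D}\sin^m\big(2\pi(x_1-\langle a,z\rangle)\big),
\]
all other data being zero. Since $D\le e^{CQ}$, $8RQ\le\Lambda(8Q)$, and $m\le\Lambda(D)$, it satisfies R2 by \eqref{eq:trig}. It also satisfies Assumption S. Denote its cost by $J_a$.

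\emph{Step 2: The leading term.}
Under $u_S$, the trajectory is $\gamma_S+ye_1$, where $\dot y=\sum_pa_pg_p(\gamma_S+ye_1)$. Allow complex $a$ with $|a|\le t_0$. For $|y|\le1/(8RQ)$, the right-hand side is at most $e^{2\pi}De^{CQ}t_0\le1/(16RQ)$ in modulus. So $y(1)$ is holomorphic in $a$ and $|y(1)|\le1/16$. Also $|\langle a,z\rangle|\le1/16$. Since $\sinh(\pi/4)<1$, the function $a\mapsto J_a(u_S)$ is holomorphic and bounded by $e^{-D}$. By \eqref{eq:occupation}, as $a\to0$,
\begin{equation}\label{eq:leading}
J_a(u_S)=e^{-D}\Big(\frac\pi m\sum_{p\in S}a_p\Big)^m+O(|a|^{m+1}).
\end{equation}

\emph{Step 3: Isolating one policy.}
For $0<t\le t_0$, define
\[
Z_{S'}(t,u)=t^{-m}\sum_{A\subseteq S'}(-1)^{m-|A|}J_{t\mathbf1_A}(u).
\]
By \eqref{eq:leading} and the maximum principle, $Z_{S'}(\cdot,u_S)$ extends holomorphically to $|t|\le t_0$ and is bounded there by $e^{-D}(2/t_0)^m$. We have
\[
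\sum_{A\subseteq S'}(-1)^{m-|A|}|A\cap S|^m=m!\,\delta_{SS'}.
\]
Hence $Z_{S'}(0,u_S)=\nu\delta_{SS'}$, where $\nu=e^{-D}m!(\pi/m)^m\ge e^{-D}$.

We recover this value by extrapolation from positive $t$. Put $t_1=t_0^2/(32m)$ and
\[
\phi_{S'}(u)=\sum_{i=1}^m(-1)^{i-1}\binom miZ_{S'}(it_1,u).
\]
Up to sign, $\phi_{S'}(u_S)-Z_{S'}(0,u_S)$ is an $m$th finite difference with step $t_1$. Its nodes lie in $[0,t_0/2]$, so Cauchy's estimate gives
\[
|\phi_{S'}(u_S)-\nu\delta_{SS'}|\le t_1^m\,m!\,(2/t_0)^{2m}e^{-D}\le8^{-m}e^{-D}\le\frac{e^{-D}}{2N}.
\]
Evaluating $f=\sum_{S'}b_{S'}\phi_{S'}$ at the policy $u_S$ with largest $|b_S|$ shows that $\|f\|_\infty\ge e^{-D}\max_S|b_S|/2$. The $\phi_{S'}$ therefore span an $N$-dimensional space $V$ of functions on $\U$.

Each $\phi_{S'}$ is a combination of agent costs whose coefficients have total absolute value at most $(4/t_1)^m$. For $f\in V$, the corresponding total is at most $2e^DN(4/t_1)^m\|f\|_\infty\le e^{C_4QD}\|f\|_\infty$. By \eqref{eq:mix}, every $f\in V$ with $\|f\|_\infty\le e^{-C_4QD}$ is the cost of an ensemble.

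\emph{Step 4: Hiding the cost.}
For every probability measure $\pi$ on $\U$, some nonzero $f\in V$ satisfies $\int f^2d\pi\le\|f\|_\infty^2/N$. This is clear if the $L^2(\pi)$ seminorm is degenerate on $V$. Otherwise take an orthonormal basis $v_1,\dots,v_N$. Since $\int\sum_iv_i^2\,d\pi=N$, some $u^*$ has $\sum_iv_i(u^*)^2\ge N$, and $f=\sum_iv_i(u^*)v_i$ works. Rescale $f$, changing its sign if needed, so that $\|f\|_\infty=-\inf f=3\e$.

Let $Q$ be the largest power of $2$ with $3\e\le e^{-C_4QD}$. Since $QD\asymp Q^{n+\sigma}$, we have $D\asymp k^\omega$. Lemma~\ref{lem:test} gives $K^*(\e)\ge2^{D/2}/(18\e^2)$, as required.
\end{proof}

\subsection{Learning with observations of moments}

The hard instances can be arranged so that the natural aggregated measurements of the state carry no information.

\begin{proposition}
All lower bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:regret} remain valid in each of the following settings.
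\begin{enumerate}
\item[(i)] The label space is $[0,1]$ with Lebesgue measure. The learner observes exactly, at all times, the moments $\int_0^1\Phi_i(\beta)x(t,\beta)\,d\beta$ for finitely many integrable functions $\Phi_i$. It may choose these functions in advance, depending on $\e$ or $K$.
\item[(ii)] The agents have $1$-periodic data and are regarded as systems on $\R^n/\mathbb Z^n$. The learner observes exactly, at each time, the distribution of their states.
\end{enumerate}
\end{proposition}
\begin{proof}
Every hard ensemble above is a finite mixture of agents $\theta_j$ with weights $p_j$ and periodic data. The zero-cost ensemble can be taken in the same form.

For (i), we use Lyapunov's theorem that the range of a nonatomic finite-dimensional vector measure is convex. It gives a partition of $[0,1]$ into sets $\Omega_j^\pm$ of measure $p_j/2$ with $\int_{\Omega_j^\pm}\Phi_i=\frac{p_j}2\int_0^1\Phi_i$ for all $i$. Place $\theta_j$ on $\Omega_j^+$, and place its image under the change of coordinates $x\mapsto-x$ on $\Omega_j^-$. The cost is unchanged, and all observed moments vanish under every policy.

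For (ii), apply the change of coordinates $x\mapsto x+b$ to each agent, with $b$ uniform on $[0,1]^n$. Our agents stay in $[-2,2]^n$, so Assumption S is preserved. The cost is again unchanged, and the state distribution on the torus is uniform at all times.

In both settings the extra observations are the same constants for the hard ensembles and the zero-cost ensemble. The proof of Lemma~\ref{lem:test} therefore applies unchanged.
\end{proof}

\section{Conclusion}

The number of experiments needed to control an unknown infinite population is determined by the smoothness of its members. With bandwidth below half-exponential, arbitrary heterogeneity costs only a subpolynomial factor over estimating one mean. Above it, no learner that sees only costs and finitely many moments is polynomial. For $C^s$ agents the exponent is $1/s^2$.

The results concern episodes. We do not claim that the final minimization in Algorithm~\ref{alg} is computationally efficient, and the lower bounds do not address learners that follow individual agents. Three finer questions remain open: the logarithmic factor in Theorem~\ref{thm:main}(a), the critical case of (b), and the lower bound in (c) when $r<n$.

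\appendix

\section{Proof of Corollary~\ref{cor:regret}}\label{app:regret}

Suppose a learner has expected regret at most $K\e/3$ on every ensemble. By Markov's inequality, a uniformly chosen one of its $K$ policies is $\e$-optimal with probability at least $2/3$. Hence $K^*(\e)>K$ implies $\Reg(K)\ge K\e/3$. The lower bounds follow from Theorem~\ref{thm:main} with these choices of $\e$:
\begin{itemize}
\item $c(\log K)^{-s^2}$ in (a);
\item $K^{-1/2-a}$ and $K^{-a}$, for arbitrary $a>0$, in the two cases of (b);
\item $K^{-1/2}\exp(c(\log K)^\omega)$ in (c).
\end{itemize}

For the upper bound in (a), run Algorithm~\ref{alg} with $\delta=1/K$ and $\e=C(\log\log K/\log K)^{s^2}$. For large $C$, this takes at most $\sqrt K$ episodes by Theorem~\ref{thm:multi}. Using $\hat u$ afterwards gives regret $O(K\e)$. The upper bound in the second case of (b) is trivial.

In the remaining cases, put $N=\rk(1/K)=K^{o(1)}$ and use phased elimination, starting from $\mathcal V_1=\U$. In phase $j$, take the design in $\mathcal V_j$ from Lemma~\ref{lem:spanner}. Compute $\widehat J$ as in Algorithm~\ref{alg} with accuracy $\e_j=2^{-j}$ and $\delta=K^{-2}$, and set
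\[
\mathcal V_{j+1}=\Big\{u\in\mathcal V_j:\widehat J(u)\le\inf_{\mathcal V_j}\widehat J+2\e_j\Big\}.
\]
Every completed phase has $\e_j\ge K^{-1/2}$, so the design error $(2N+1)/K$ is at most $\e_j/8$ for large $K$. Thus, with probability at least $1-1/K$, Lemma~\ref{lem:alg} holds in all completed phases.

On this event, every $\e_j$-optimal policy of $\mathcal V_j$ survives, so the infimum of $J$ is preserved. Every survivor is $3\e_j$-optimal. Phase $j$ therefore contributes regret at most $C\e_j\min\{K,N^3\e_j^{-2}\log K\}$. Summing over $j$ gives $C\sqrt{N^3K\log K}$. The rank bounds of Section~\ref{sec:upper} complete the proof. \qed

\section{A Half-Exponential Gauge}\label{app:half}

Define $\mathcal A(x)=x$ on $[0,1]$ and $\mathcal A(x)=1+\mathcal A(\log x)$ for $x>1$. This is an increasing $C^1$ bijection of $[0,\infty)$. From $\mathcal A'(x)=\mathcal A'(\log x)/x$, induction gives $x^{-2}\le\mathcal A'(x)\le x^{-1}$ for $x\ge1$. Put
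\[
H=\mathcal A^{-1}(\mathcal A+1/2),\qquad\lambda=\log H=\mathcal A^{-1}(\mathcal A-1/2)\quad\text{on }[1,\infty).
\]
Then $H(x)>x$ and $H\circ H=\exp$. For large arguments, $\lambda\circ\lambda=\log$ and $\log\circ\lambda=\lambda\circ\log$.

For each $p>0$,
\[
\mathcal A(x^p)-\mathcal A(x)=\mathcal A(\log\log x+\log p)-\mathcal A(\log\log x)\to0.
\]
So $H$ grows faster than every power, and $\lambda(x)=x^{o(1)}$. Consequently,
\[
\frac{x\lambda'(x)}{\lambda(x)}=\frac{\mathcal A'(\log x)}{\mathcal A'(\log\lambda(x))}\le\frac{\lambda(\log x)^2}{\log x}\to0,
\]
which implies $\lambda(2x)/\lambda(x)\to1$. Thus $\max\{j,H(j)^a\}$ is a gauge for each $a>0$. For this gauge and large $k$, $\log\Gamma(k)=a\lambda(a\lambda(k))\sim a\log k$, as stated in Remark~\ref{rem:half}.

\begin{thebibliography}{99}

\bibitem[Aronna et~al.(2026)]{Aronna}
M.~S. Aronna, J.~M. Machado, and O.~Sierra Fonseca. Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics. arXiv:2611.21831, 2026.

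\bibitem[Awerbuch and Kleinberg(2008)]{Awerbuch}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74:97--114, 2008.

\bibitem[Balliu et~al.(2026)]{Balliu}
A.~Balliu, S.~Brandt, F.~Kuhn, D.~Olivetti, T.~Picavet, and G.~Schmid. The distributed complexity landscape on trees depends on the knowledge about the network size. arXiv:2605.12787, 2026.

\bibitem[Cohen and DeVore(2016)]{CohenDeVore}
A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA Journal of Numerical Analysis}, 36:1--12, 2016.

\bibitem[Fliess(1981)]{Fliess}
M.~Fliess. Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 109:3--40, 1981.

\bibitem[Gr\"une and Kloeden(2001)]{Grune}
L.~Gr\"une and P.~E. Kloeden. Higher order numerical schemes for affinely controlled nonlinear systems. \emph{Numerische Mathematik}, 89:669--690, 2001.

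\bibitem[Hu and Simchi-Levi(2026)]{Hu}
H.~Hu and D.~Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

\bibitem[Kakade et~al.(2020)]{Kakade}
S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information theoretic regret bounds for online nonlinear control. In \emph{NeurIPS}, 2020.

\bibitem[Kirillov and Kontsevich(1983)]{Kirillov}
A.~A. Kirillov and M.~L. Kontsevich. The growth of the Lie algebra generated by two generic vector fields on the line. \emph{Vestnik Moskov. Univ. Ser. 1 Mat. Mekh.}, (4):15--20, 1983.

\bibitem[Kleinberg et~al.(2008)]{KSU}
R.~Kleinberg, A.~Slivkins, and E.~Upfal. Multi-armed bandits in metric spaces. In \emph{STOC}, 2008.

\bibitem[Kneser(1950)]{Kneser}
H.~Kneser. Reelle analytische L\"osungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. \emph{Journal f\"ur die reine und angewandte Mathematik}, 187:56--67, 1950.

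\bibitem[Kolmogorov and Tikhomirov(1959)]{KT}
A.~N. Kolmogorov and V.~M. Tikhomirov. $\e$-entropy and $\e$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

\bibitem[Kuo et~al.(2010)]{Kuo}
F.~Y. Kuo, I.~H. Sloan, G.~W. Wasilkowski, and H.~Wo\'zniakowski. On decompositions of multivariate functions. \emph{Mathematics of Computation}, 79:953--966, 2010.

\bibitem[Kwon et~al.(2021)]{Kwon}
J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor. RL for latent MDPs: Regret guarantees and a lower bound. In \emph{NeurIPS}, 2021.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lattimore et~al.(2020)]{LSW}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.

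\bibitem[Lazar and Zuazua(2016)]{Lazar}
M.~Lazar and E.~Zuazua. Greedy controllability of finite dimensional linear systems. \emph{Automatica}, 74:327--340, 2016.

\bibitem[Li and Khaneja(2009)]{LiKhaneja}
J.-S. Li and N.~Khaneja. Ensemble control of Bloch equations. \emph{IEEE Transactions on Automatic Control}, 54:528--536, 2009.

\bibitem[Melnikov and Milz(2024)]{Melnikov}
O.~Melnikov and J.~Milz. Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems. arXiv:2407.18182, 2024.

\bibitem[Miltersen et~al.(1999)]{Miltersen}
P.~B. Miltersen, N.~V. Vinodchandran, and O.~Watanabe. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. In \emph{COCOON}, 1999.

\bibitem[Narayanan et~al.(2024)]{Narayanan}
V.~Narayanan, W.~Zhang, and J.-S. Li. Duality of ensemble systems through moment representations. \emph{IEEE Transactions on Automatic Control}, 2024.

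\bibitem[Zhang and Li(2025)]{ZhangLi}
W.~Zhang and J.-S. Li. Reinforcement learning for infinite-dimensional systems. \emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2409.15737.

\bibitem[Zuyev et~al.(2024)]{Zuyev}
A.~Zuyev, L.~Feng, and P.~Benner. Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems. arXiv:2403.06029, 2024.

\end{thebibliography}

\end{document}
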